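# The Price of Never Being Worse Than Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized, Bayesian and learned estimators of a Gaussian mean can improve greatly on maximum likelihood (ML) at some parameters and lose to it at others. We determine how much must be given up, in the worst case, to remove every such loss. For any estimator in dimension $n$, there is another whose risk never exceeds that of ML and whose additional risk on the ball of radius $\rho\ge\sqrt n$ is at most $C\min\{n,\sqrt n\,e^{-c/s^2}\log(2+s)\}$, where $s=\rho^2/n^{3/2}$. At a bounded signal-to-noise ratio, exact protection therefore has an exponentially small cost. Once $n$ and $\rho^2/n$ exceed a constant, a lower bound matches this rate up to the values of the constants. When $\log\rho\gg\sqrt n$, almost all of the improvement can be lost. For a Bayes rule, the protected estimator is obtained from the least superharmonic majorant of the square root of the marginal density. The upper bound extends to general quadratic losses, with dimension replaced by effective rank.

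**Index Terms.** Restricted Bayes estimation, minimaxity, shrinkage, black-box estimators, Fisher information.

## I. Introduction

Prior knowledge enters regression and denoising through a penalty, a prior distribution or a trained model. When that knowledge is wrong, the resulting estimator can be less accurate than ML. Call an estimator *safe* if its risk is at most that of ML at every parameter. In the Gaussian model this is exact minimaxity. In dimension three or more, safe estimators can still shrink [1], [2].

Hodges and Lehmann [3] and Efron and Morris [4] asked how much of a Bayes rule's advantage survives a cap on its maximum risk. When the cap is the ML risk, the available answers concern special priors and shrinkage targets. This paper treats all priors and all estimators. For $Y\sim\mathcal N(\theta,I_n)$ and squared-error risk $R$, the quantity of interest is

$$
\mathcal P(n,\rho)=\sup_{\delta}\ \inf_{\tilde\delta\ \mathrm{safe}}\ \sup_{\|\theta\|_2\le\rho}\{R(\theta,\tilde\delta)-R(\theta,\delta)\}.
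$$

Here $\delta$ is any measurable estimator. Safety is required on all of $\mathbb R^n$, and the ball only specifies where the two estimators are compared.

The paper establishes four results.

1. For every prior, a variationally defined *envelope estimator* is safe, and its excess Bayes risk obeys an explicit bound.
2. The same bound holds pointwise in $\theta$ for a safe version of any estimator. This version needs no knowledge of $\rho$ and no regularity of the original estimator.
3. The cost is exponentially small at bounded signal-to-noise ratio. It can also be made exponentially small on sparse vectors of arbitrary amplitude.
4. The dependence on $n$ and $\rho$ is optimal. For large $n$ there are three regimes:

| Radius | $\mathcal P(n,\rho)$ |
|---|---|
| $C_0n\le\rho^2\le n^{3/2}$ | $\Theta(\sqrt n)\exp\{-\Theta(n^3/\rho^4)\}$ |
| $n^{3/2}\le\rho^2\le e^{\sqrt n}$ | $\Theta\big(\sqrt n\log(2+\rho^2/n^{3/2})\big)$ |
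| $\log\rho/\sqrt n\to\infty$ | $(1-o(1))\,n$ |

## II. Related Work

The closest earlier work is Berger's [5]. For a spherical Gaussian prior, he optimized the Bayes risk under a pointwise constraint on Stein's unbiased risk estimate, and found that safety becomes cheap as the dimension grows. Bickel [6] and Marazzi [7] related restricted Bayes problems to the minimization of Fisher information, a problem introduced for robust estimation by Huber [8]. Our envelope solves a multivariate form of Huber's problem without a mass constraint, and it reduces to Berger's rule for a Gaussian prior. The new ingredient is a bound on how far Fisher information can fall when mass is added to an *arbitrary* Gaussian mixture.

Safe estimators have also been constructed for multiple shrinkage targets [9], [10], for thresholding [11], and for heteroscedastic Gaussian priors [12]. Koenker and Gu [13] study risk-limited scalar empirical Bayes rules. Coulson and Wells [14] examine when neural-network priors give minimax rules. To our knowledge, the worst-case cost of safety over all priors or estimators had not been determined.

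Aggregation offers a different guarantee. The oracle inequalities for affine candidates [15], for Lipschitz candidates [16], and for black-box predictors with sample splitting [17] have a positive remainder against each candidate. Including ML among the candidates therefore does not certify safety. We require a remainder of exactly zero against ML.

Our proofs use Stein's superharmonicity criterion [2] and Brown's identity [18]. The lower bound combines de Bruijn's identity [19] with soft covering [20]. It exploits the abrupt dependence of a random code's estimation error on the noise level, a phenomenon studied in [21].

## III. Problem Setup

We observe
$$
Y=\theta+Z,\qquad Z\sim\mathcal N(0,I_n),\qquad n\ge3,
$$
and write $\phi_\theta$ for the density of $Y$. Fix $D\succ0$ with largest eigenvalue one, and put
$$
\langle x,y\rangle=x^\top Dy,\qquad |x|^2=\langle x,x\rangle,\qquad d=\operatorname{Tr}D .
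$$
The risk is $R(\theta,\delta)=\mathbb E_\theta|\delta(Y)-\theta|^2$. ML has constant risk $d$, so $\delta$ is safe if $R(\theta,\delta)\le d$ for all $\theta$. We write $\operatorname{div}b$ for the ordinary divergence of $Db$, so that $\int\langle b,\nabla u\rangle=-\int u\operatorname{div}b$ for test functions $u$. The letters $c,C$ denote positive universal constants.

Whitening reduces Gaussian regression with a full-column-rank design $\Phi$ and known noise variance to this model. Prediction loss gives $D=I_n$, and parameter loss gives $D\propto(\Phi^\top\Phi)^{-1}$.

For a prior $\pi$, let $p=\int\phi_\theta\,d\pi$ and $r(\pi,\delta)=\int R(\theta,\delta)\,d\pi$. Define $I(f)=\int|\nabla f|^2/f$, which is homogeneous of degree one in $f$. Since $\mathbb E[Z\mid Y]=-\nabla\log p(Y)$, the Bayes rule is $\delta_\pi(y)=y+\nabla\log p(y)$. Orthogonality gives Brown's identity
$$
r(\pi,\delta)=d-I(p)+\int|\delta-\delta_\pi|^2p. \tag{1}
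$$
In particular, the Bayes risk is $r(\pi)=d-I(p)$, and $I(p)\le d$.

## IV. Envelope Estimator

Let $\mathcal H=\{u\in L^{2n/(n-2)}(\mathbb R^n):\nabla u\in L^2\}$. This is a Hilbert space under
$$
\mathcal E(u,v)=4\int\langle\nabla u,\nabla v\rangle ,
$$
and we write $\mathcal E(u)=\mathcal E(u,u)$. By cutoff and mollification, every nonnegative element of $\mathcal H$ is a limit of nonnegative functions in $C_c^\infty$.

The function $\psi=\sqrt p$ belongs to $\mathcal H$, with $\mathcal E(\psi)=I(p)$. Define
$$
\Psi=\operatorname*{arg\,min}\{\mathcal E(u):u\in\mathcal H,\ u\ge\psi\},
\qquad
\delta_\pi^\sharp(y)=y+\frac{2\nabla\Psi(y)}{\Psi(y)} .
$$
The feasible set is nonempty, closed and convex, so $\Psi$ exists and is unique. It is the least superharmonic majorant of $\psi$. We only need two consequences of its optimality:
$$
\mathcal E(\Psi,u)\ge0\quad\text{for all }0\le u\in\mathcal H,
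\qquad
\mathcal E(\Psi,\psi)\ge\mathcal E(\Psi). \tag{2}
$$

The envelope estimator agrees with the Bayes rule almost everywhere on $\{\Psi=\psi\}$. For $D=I_n$ and $\pi=\mathcal N(0,\tau I_n)$, it is Berger's rule
$$
\delta^\sharp_\pi(y)=\Big(1-\min\Big\{\frac1{1+\tau},\frac{2(n-2)}{|y|^2}\Big\}\Big)y .
$$

## V. Main Results

The upper bound has three steps. Theorem 1 reduces the cost of safety to a drop in Fisher information. Theorem 2 bounds that drop by the prior average of a function that does not depend on the prior. Because this bound is linear in the prior, Theorem 3 can transfer it to arbitrary estimators.

**Theorem 1 (Safety of the envelope).** For every prior $\pi$, the estimator $\delta_\pi^\sharp$ is safe, and
$$
r(\pi,\delta^\sharp_\pi)-r(\pi)\le\mathcal E(\psi)-\mathcal E(\Psi).
$$

*Proof.* Put $g=2\nabla\Psi/\Psi$. For smooth $\chi\in\mathcal H$ with $\chi^2/\Psi\in\mathcal H$, expanding the square gives Picone's identity
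$$
\int|\chi g-2\nabla\chi|^2=\mathcal E(\chi)-\mathcal E(\Psi,\chi^2/\Psi). \tag{3}
$$
Since $\Psi\ge\psi$ is locally bounded away from zero, (3) applies to every $\chi\in C_c^\infty$. Its right side is at most $\mathcal E(\chi)$ by (2). Let $\chi$ tend to $\sqrt{\phi_\theta}$ through smooth cutoffs. Fatou's lemma yields
$$
R(\theta,\delta_\pi^\sharp)=\int|g(y)+y-\theta|^2\phi_\theta(y)\,dy\le\mathcal E(\sqrt{\phi_\theta})=d .
$$

Identity (3) also applies to $\chi=\psi$, because $\psi/\Psi\le1$ implies $\psi^2/\Psi\in\mathcal H$. By (1), its left side is then the excess Bayes risk. Since $\psi^2/\Psi\ge2\psi-\Psi$, the two parts of (2) give
$$
\mathcal E(\Psi,\psi^2/\Psi)\ge\mathcal E(\Psi,2\psi-\Psi)\ge\mathcal E(\Psi). \qquad\square
$$

The next step uses an auxiliary estimator $y+b(y)$ whose unbiased risk estimate lies strictly below $d$. It enters the analysis only, and $\delta^\sharp_\pi$ does not depend on it.

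**Assumption 1 (Baseline).** The field $b:\mathbb R^n\to\mathbb R^n$ is locally Lipschitz, the function $\gamma$ is measurable and positive, and almost everywhere
$$
2\operatorname{div}b+|b|^2\le-\gamma .
$$

Given a baseline, set
$$
\zeta=|Z|^2-d+\langle b(Y),Z\rangle-\operatorname{div}b(Y),
\qquad
\kappa(\theta)=\mathbb E_\theta\Big[\gamma(Y)\,h\Big(\frac{2\zeta}{\gamma(Y)}\Big)\Big],
$$
where
$$
h(x)=\sup_{\ell\ge0}\{x\ell-e^\ell+1\}=
\begin{cases}x\log x-x+1,&x>1,\\0,&x\le1.\end{cases}
$$
Only realizations with $\zeta>\gamma(Y)/2$ contribute to $\kappa$.

**Theorem 2 (Fisher information under added mass).** Under Assumption 1, for every prior $\pi$ and every $u\in\mathcal H$ with $u\ge\psi$,
$$
\mathcal E(\psi)-\mathcal E(u)\le\int\kappa\,d\pi .
$$
Consequently $r(\pi,\delta_\pi^\sharp)\le r(\pi)+\int\kappa\,d\pi$.

*Proof.* By density, it suffices to take $u=\psi+v$ with $0\le v\in C_c^\infty$. Put $f=u^2$ and $\ell=\log(f/p)$. Both $\ell$ and $f-p$ are nonnegative, smooth and compactly supported. With $S=\nabla\log f=\nabla\log p+\nabla\ell$,
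$$
I(p)-I(f)=\int p\,\big(|\nabla\log p|^2-|S|^2\big)-\int(f-p)|S|^2 .
$$
We use the three pointwise relations
$$
\begin{aligned}
|\nabla\log p|^2-|S|^2&\le-2\langle\nabla\log p,\nabla\ell\rangle,\\
|S|^2&\ge2\langle b,S\rangle-|b|^2,\\
(f-p)S&=\nabla(f-p)-p\nabla\ell .
\end{aligned}
$$
Substituting them and integrating by parts gives
$$
\begin{aligned}
I(p)-I(f)
&\le-2\int\langle\nabla p-pb,\nabla\ell\rangle-2\int\langle b,\nabla(f-p)\rangle+\int(f-p)|b|^2\\
&\le2\int\ell\,\operatorname{div}(\nabla p-pb)-\int\gamma\,(e^\ell-1)\,p .
\end{aligned}
$$
With $z=y-\theta$, direct differentiation shows that
$$
\operatorname{div}(\nabla\phi_\theta-\phi_\theta b)=\phi_\theta\,\big(|z|^2-d+\langle b,z\rangle-\operatorname{div}b\big).
$$
On the support of $\ell$ this is bounded uniformly in $\theta$, so Fubini's theorem applies. Hence
$$
I(p)-I(f)\le\int\mathbb E_\theta\big[2\zeta\,\ell(Y)-\gamma(Y)(e^{\ell(Y)}-1)\big]\,d\pi\le\int\kappa\,d\pi,
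$$
by the definition of $h$. The last claim follows from Theorem 1 with $u=\Psi$. $\square$

**Theorem 3 (Safeguarding an arbitrary estimator).** Under Assumption 1, for every measurable $\delta$ there is a safe $\tilde\delta$ such that
$$
R(\theta,\tilde\delta)\le R(\theta,\delta)+\kappa(\theta)\qquad\text{for all }\theta\in\mathbb R^n .
$$

*Proof.* View the set $\mathcal S$ of safe estimators as a subset of $L^2(\phi_0;\mathbb R^n)$. It is bounded because $R(0,\cdot)\le d$ on it. Each $R(\theta,\cdot)$ is convex and, by Fatou's lemma, lower semicontinuous. It is therefore weakly lower semicontinuous, and $\mathcal S$ is convex and weakly compact.

Let $\Theta_0$ be a finite set on which $R(\cdot,\delta)+\kappa$ is finite. For $\delta'\in\mathcal S$ and a prior $\pi$ on $\Theta_0$, put
$$
F(\delta',\pi)=r(\pi,\delta')-r(\pi,\delta)-\int\kappa\,d\pi .
$$
This function is convex and weakly lower semicontinuous in $\delta'$, and linear in $\pi$. Both variables range over compact convex sets, so the minimax theorem [22] and Theorem 2 give
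$$
\min_{\delta'}\max_\pi F=\max_\pi\min_{\delta'}F\le\sup_\pi F(\delta^\sharp_\pi,\pi)\le0 .
$$
Thus the weakly closed sets $\{\delta'\in\mathcal S:R(\theta,\delta')\le R(\theta,\delta)+\kappa(\theta)\}$, indexed by $\theta$, have the finite intersection property. By compactness they have a common element. $\square$

**Remark 1 (Admissibility).** The estimator $\tilde\delta$ can be chosen admissible. Minimize $R(0,\cdot)$ over the weakly compact convex set of estimators whose risk is nowhere larger than that of $\tilde\delta$. The minimizer is unique by strict convexity, so no estimator dominates it.

## VI. James–Stein Special Cases

We evaluate $\kappa$ for two baselines. The first is a smoothed James–Stein rule. Throughout, $\xi=|Z|^2-d$.

**Corollary 1 (Dependence on the signal norm).** Suppose $d\ge3$, and let $s=(d+|\theta|^2)/d^{3/2}$. There is a baseline for which
$$
\kappa(\theta)\le C\sqrt d\;e^{-c/s^2}\log(2+s)\qquad\text{for all }\theta .
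$$

*Proof.* Take $A(y)=d+|y|^2$, $b(y)=-(d-2)y/A$ and $\gamma=(d-2)^2/A$. Then
$$
\operatorname{div}b=-(d-2)\Big(\frac dA-\frac{2\|Dy\|_2^2}{A^2}\Big).
$$
Since $\|Dy\|_2^2\le|y|^2\le A$, we have $\operatorname{div}b\le-\gamma$ and $|b|^2\le\gamma$. So Assumption 1 holds.

Now evaluate $A$ at $Y$. The same formula gives
$$
\zeta\le\xi-\frac{d-2}A\big(\xi+\langle\theta,Z\rangle\big)\le\xi_++\frac dA|\langle\theta,Z\rangle| .
$$
Let $W=\langle\theta,Z\rangle/|\theta|$, with $W=0$ if $\theta=0$. It is a centered Gaussian variable of variance at most one, and $|\theta|\le|Y|+|W|$. Because $d|Y|/A\le\sqrt d/2$ and $d/A\le1$,
$$
\zeta\le U:=\xi_++\tfrac12\sqrt d\,|W|+W^2 .
$$
The Laurent–Massart inequality [23, Lemma 1] and $\operatorname{Tr}D^2\le d$ give $\Pr(\xi>2\sqrt{dx}+2x)\le e^{-x}$. Adding the Gaussian tail of $W$,
$$
\Pr(U>3\sqrt{dx}+4x)\le2e^{-x}\qquad(x>0). \tag{4}
$$
In particular $\|U\|_{L^8}\le C\sqrt d$.

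Put $B=d+|\theta|^2$ and $X=18UA/d^2$. Then $A\le3B+2U$, so $\|X\|_{L^4}\le Cs$. Also $2\zeta/\gamma\le X$, since $d-2\ge d/3$. Using $h(x)\le x\log x$ for $x>1$ and Hölder's inequality,
$$
\kappa(\theta)\le2\|U\|_{L^4}\,\|\log(1+X)\|_{L^4}\,\Pr(X>1)^{1/2}.
$$
The inequality $\log(1+X)\le\log(1+s)+X/s$ bounds the middle factor by $C\log(2+s)$.

For the last factor, suppose $U\le d^2/(90B)=\sqrt d/(90s)$. Then $U\le B$, so $A\le5B$ and $X\le1$. Apply (4) with $x=(630s)^{-2}$. Since $s\ge d^{-1/2}$, we have $x\le d$, and $3\sqrt{dx}+4x\le7\sqrt{dx}=\sqrt d/(90s)$. Therefore $\Pr(X>1)\le2e^{-x}$. $\square$

For $|\theta|^2=O(d)$, the additional risk is $e^{-\Omega(d)}$. It remains smaller than every power of $1/d$ as long as $|\theta|^2=o(d^{3/2}/\sqrt{\log d})$.

A few large coordinates can make $|\theta|$ large. The second baseline, a regularized form of Stein's truncated rule [2], is insensitive to them.

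**Corollary 2 (Sparse signals of arbitrary amplitude).** Let $D=I_n$ and $n\ge9$. There is a baseline with the following property. For every $a\ge0$ there are $c_a,C_a>0$, depending only on $a$, such that $\kappa(\theta)\le C_ae^{-c_an}$ whenever at least half of the coordinates satisfy $|\theta_i|\le a$.

*Proof.* Let $k=\lceil n/4\rceil$, so that $3\le k\le n/3$. Let $t(y)$ be the $k$th smallest of the $|y_i|$, and let $y^{[t]}$ denote $y$ with each coordinate clipped to $[-t,t]$. Define
$$
m(y)=y^{[t(y)]},\qquad A=k+|m|^2,\qquad b=-\frac{(k-2)m}{A},\qquad\gamma=\frac{(k-2)^2}{A}.
$$
Almost everywhere $\operatorname{div}m=k$. Also $\langle m,\nabla|m|^2\rangle=2|m|^2$, because $|m|^2$ is locally a quadratic form in the $k$ unclipped coordinates. Thus $\operatorname{div}b=-(k-2)(k/A-2|m|^2/A^2)$, and Assumption 1 follows as before. Moreover, almost surely,
$$
\zeta\le\xi_++G(t(Y))_+,\qquad G(t)=\sum_i\big(1\{|Y_i|\le t\}-Z_iY_i^{[t]}\big).
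$$

By Hoeffding's inequality, $t(Y)\le a+2$ except with probability $e^{-cn}$. On this event $\gamma\ge8\eta n$ for some $\eta\in(0,1)$ depending only on $a$.

For fixed $t\le a+2$, the summands of $G(t)$ are independent, centered by Stein's identity, and sub-Gaussian with a constant depending only on $a$. Take a grid of mesh at most $\eta$ in $[0,a+2]$ containing both endpoints. Outside an event of probability $C_ae^{-c_an}$, we have $\xi\le\eta n$ and $G\le\eta n$ on the grid. Rounding $t$ up to a grid point $t'$ then gives
$$
G(t)\le G(t')+\eta\|Z\|_1\le3\eta n .
$$
Hence $2\zeta\le\gamma$, and the integrand of $\kappa$ vanishes.

On the exceptional events the integrand is at most $4\zeta_+^2/\gamma$. Since $t(Y)\le a+|Z|$, this is bounded by a fixed polynomial in $n$, $a$ and $|Z|$. The Cauchy–Schwarz inequality completes the proof. $\square$

By Theorem 3, any risk bound for any estimator on $(n/2)$-sparse vectors is therefore also attained, up to $Ce^{-cn}$, by an exactly minimax estimator.

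## VII. Matching Lower Bounds

In this section $D=I_n$. Define the Bayesian price
$$
\mathcal P_B(n,\rho)=\sup_{\pi}\ \inf_{\tilde\delta\ \mathrm{safe}}\{r(\pi,\tilde\delta)-r(\pi)\},
$$
where $\pi$ ranges over priors on $\{|\theta|\le\rho\}$. Taking $\delta=\delta_\pi$ shows that $\mathcal P_B\le\mathcal P$.

**Theorem 4 (The price of safety).** There are universal constants $c,C,C_0>0$ such that, for $n\ge C_0$, $\rho^2\ge C_0n$ and $s=\rho^2/n^{3/2}$,
$$
c\min\{n,\sqrt n\,e^{-C/s^2}\log(2+s)\}\le\mathcal P_B\le\mathcal P\le C\min\{n,\sqrt n\,e^{-c/s^2}\log(2+s)\}.
$$
If $n\to\infty$ and $\log\rho/\sqrt n\to\infty$, both prices equal $(1-o(1))n$.

The hard prior is a random codebook near its decoding threshold. Its Bayes rule gains by moving observations toward codewords. A safe rule must hold back, since the observation might instead come from a diffuse prior.

*Proof.* The upper bound follows from Theorem 3, Corollary 1 and the trivial bound $\mathcal P\le n$. The lower bound takes five steps.

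*Step 1: reduction to an entropy increment.* Set $\tau=\rho^2/(4n)\ge1$ and $\mu=\mathcal N(0,\tau I_n)$. Let $\pi$ be finitely supported in $\mathcal B=\{|\theta|^2\le2\tau n\}$. Write $p_v$ and $q_v$ for the marginal densities of $\pi$ and $\mu$ at noise variance $v$, and fix $K>0$.

A safe $\tilde\delta$ has $r(\mu,\tilde\delta)\le n$. Applying (1) to $(\pi+K\mu)/(1+K)$ gives $r(\pi,\tilde\delta)+Kn\ge(1+K)n-I(p_1+Kq_1)$. That is,
$$
r(\pi,\tilde\delta)-r(\pi)\ge I(p_1)-I(p_1+Kq_1). \tag{5}
$$

Define
$$
\varphi(x,y)=x\log(1+y/x)+y\log(1+x/y),\qquad H(v)=\int\varphi(p_v,Kq_v).
$$
The function $\varphi$ is concave, homogeneous of degree one, and increasing in each argument. It satisfies
$$
\varphi(x,y)\le2\sqrt{xy},\qquad
\varphi(x,K)\le x\{\log(1+K)+\log(e/x)\}\quad(0<x\le1). \tag{6}
$$
De Bruijn's identity [19] states that $\frac{d}{dv}\int f_v\log f_v=-\frac12I(f_v)$ when $f_v$ is the Gaussian convolution of a finite measure with finite second moment. Since $\varphi(x,y)=(x+y)\log(x+y)-x\log x-y\log y$, it gives
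$$
2H'(v)=I(p_v)+KI(q_v)-I(p_v+Kq_v)\ge0,
$$
where the sign follows from convexity and homogeneity of $I$.

Let $0<\varepsilon\le1/2$, and choose $v\in[1-\varepsilon,1]$ by the mean value theorem for $H$. Divide all vectors by $\sqrt v$. This restores unit noise, multiplies each Fisher information by $v$, and leaves the first prior inside the ball of radius $\rho$. Since $I(q_v)\le n/\tau=4\sqrt n/s$, inequality (5) yields
$$
\mathcal P_B\ge\frac{2(1-\varepsilon)}{\varepsilon}\{H(1)-H(1-\varepsilon)\}-\frac{4K\sqrt n}{s}. \tag{7}
$$

*Step 2: at variance one, the codebook resembles the diffuse prior.* Let $\imath_v(\theta,y)$ be the logarithm of the ratio of the $\mathcal N(\theta,vI_n)$ density to $q_v(y)$. When $\theta\sim\mu$ and $Y\sim\mathcal N(\theta,vI_n)$,
$$
\imath_v=\frac n2\log(1+\tau/v)+\frac12(V_1-V_2), \tag{8}
$$
where $V_1,V_2$ are dependent $\chi_n^2$ variables. In particular $\operatorname{Var}\imath_v\le2n$.

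Put $J=\frac n2\log(1+\tau)$ and $N=\lceil e^{J+2a}\rceil$ for a parameter $a>0$. First draw $N$ independent codewords from $\mu$, and let $\pi$ be their empirical distribution. Split each term of $p_1(y)$ according to whether $\imath_1\le J+a$. The part where this holds has variance at most $e^{J+a}q_1(y)^2/N$. The other part has expected integral $\Pr(\imath_1>J+a)\le2n/a^2$. As $\mathbb Ep_1=q_1$, the expected total variation distance between $p_1$ and $q_1$ is at most $\frac12e^{-a/2}+2n/a^2$.

Now redraw each codeword outside $\mathcal B$ from $\mu(\cdot\mid\mathcal B)$. By Chebyshev's inequality, the expected fraction redrawn is at most $2/n$. The final codewords have law $\mu(\cdot\mid\mathcal B)\le2\mu$. Since $\varphi(p_1,Kq_1)\ge\min(p_1,q_1)\varphi(1,K)$,
$$
\mathbb EH(1)\ge(1-\Delta)\varphi(1,K),\qquad
\Delta=\tfrac12e^{-a/2}+\frac{2n}{a^2}+\frac2n. \tag{9}
$$

*Step 3: at variance $v=1-\varepsilon$, the two priors separate.* For $w>0$, let $\mathcal T$ be the set of $y$ at which some codeword has $\imath_v>J+w$. A union bound gives
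$$
q_v(\mathcal T)\le Ne^{-J-w}\le\beta:=2e^{2a-w}.
$$
Considering only the codeword that generated the observation gives
$$
\mathbb E\,p_v(\mathcal T^c)\le\alpha:=2\Pr(\imath_v\le J+w).
$$
Apply Jensen's inequality on $\mathcal T$, on $\mathcal T^c$, and then over the codebook:
$$
\mathbb EH(1-\varepsilon)\le\varphi(1,K\beta)+\varphi(\alpha,K). \tag{10}
$$
Inequality (7) holds for every codebook, so we may use it with $H$ replaced by $\mathbb EH$. To bound $\alpha$, note from (8) that
$$
\mathbb E\,\imath_{1-\varepsilon}-J\ge\frac{n\varepsilon}{2}\cdot\frac{\tau}{1+\tau}\ge\frac{n\varepsilon}4 . \tag{11}
$$

*Step 4: the finite-sample bounds.* Take $a=4\sqrt n$ and $w=n\varepsilon/8$, with $\varepsilon\ge128/\sqrt n$. For large $n$ we have $\Delta\le1/2$. Each tail of $\chi^2_n$ at distance $nx$ from its mean has probability at most $e^{-nx^2/8}$ for $0\le x\le1$. By (8) and (11),
$$
\alpha\le4e^{-n\varepsilon^2/512},\qquad\beta\le2e^{-n\varepsilon/16}.
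$$
Let $C_1$ be a sufficiently large constant. We then take $C_0$ large enough that $\varepsilon\le1/2$ in both choices below.

First choose
$$
\lambda=\max\{\log2,(32C_1/s)^2\},\qquad K=\frac1{e^\lambda-1},\qquad\varepsilon=C_1\sqrt{\lambda/n}.
$$
This is permissible because $s^{-2}\le n/C_0^2$. Here $e^{-\lambda}\le K\le1$ and $\varphi(1,K)\ge K\lambda$. By (6), the right side of (10) is at most $8e^{-C_1^2\lambda/1024}\le K\lambda/4$. Hence (7) and (9) give
$$
\mathcal P_B\ge K\sqrt n\Big(\frac{\sqrt\lambda}{4C_1}-\frac4s\Big)\ge c\sqrt n\,e^{-C/s^2}.
$$
This proves the lower bound for $s\le s_0$, for any fixed constant $s_0$.

For $s>s_0\ge4$, choose instead
$$
\lambda=\min\{\tfrac12\log s,\sqrt n\},\qquad K=e^\lambda-1,\qquad\varepsilon=C_1/\sqrt n .
$$
Now $\varphi(1,K)\ge\lambda\ge\log2$. Also $\alpha\le4e^{-C_1^2/512}$ and $K\beta\le2e^{(1-C_1/16)\sqrt n}$. By (6), the right side of (10) is at most $\lambda/4$. Since $K\le\sqrt s$,
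$$
\mathcal P_B\ge\frac{\sqrt n\,\lambda}{4C_1}-\frac{4\sqrt n}{\sqrt s}\ge\frac{\sqrt n\,\lambda}{8C_1}
$$
once $s_0$ is large enough. This proves the remaining finite-sample bound.

*Step 5: loss of the whole improvement.* Suppose $\log\rho/\sqrt n\to\infty$, so that $\tau\to\infty$. Let $\lambda=\min\{\frac12\log s,n^{3/4}\}$ and $K=e^\lambda-1$. Then $\lambda/\sqrt n\to\infty$. For fixed $\eta>0$, take
$$
a=\eta\lambda,\qquad w=(1+3\eta)\lambda,\qquad\varepsilon=2(1+4\eta)\lambda/n .
$$
We have $\varepsilon\to0$, $\Delta\to0$ and $K\beta\le2e^{-\eta\lambda}\to0$. The first inequality of (11) and Chebyshev's inequality give $\alpha\to0$. By (6), (9) and (10), the expected entropy increment is at least $(1-o(1))\lambda$. The last term of (7) is at most $4\sqrt n$, so $\liminf\mathcal P_B/n\ge1/(1+4\eta)$. Let $\eta\downarrow0$. $\square$

**Remark 2 (Origin of the first transition).** At radius $\rho$, the James–Stein rule improves on ML by about $n^2/\rho^2$. The noise energy $|Z|^2$ fluctuates by about $\sqrt n$. Safety is exponentially cheap while the first quantity dominates the second, and the two are equal at $\rho^2=n^{3/2}$.

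## VIII. Limitations and Future Work

The results concern statistical cost. The envelope estimator requires solving an obstacle problem in $n$ dimensions, and Theorem 3 obtains its estimator by compactness. We give no efficient procedure for safeguarding a black box.

The constants in Theorem 4, including those in the exponent, are not matched. The lower bound covers $D=I_n$ and $\rho^2\ge C_0n$, so smaller balls and particular losses may admit better bounds. The noise is Gaussian with known covariance throughout. Unknown variance and other noise distributions remain open.

## IX. Conclusion

Exact protection against doing worse than ML does not require a special prior or a special form of shrinkage. Every estimator has a safe counterpart whose additional risk is exponentially small at bounded signal-to-noise ratio. The worst-case cost reaches order $\sqrt n$ at signal norm $n^{3/4}$ and then grows logarithmically. It becomes a fixed fraction of the ML risk only when the logarithm of the signal norm is of order $\sqrt n$.
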